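# On the Characteristics of Conditional Distributions That Can Be Learned: A Converse to the Connection between Lp- and Risk Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk consistency is known to imply convergence to the Bayes function for many losses. We prove that this is the only source of universal consistency. In any dominated model, with or without a moment condition, a characteristic of the conditional distribution can be learned consistently for all distributions if and only if risk consistency for some loss forces convergence to it. Equivalently, the characteristic is a continuous function of countably many Bayes risks. In undominated models, the same holds for methods that are continuous in the outputs or read them with finite precision. It follows that learnability implies robustness against contamination, and that for finitely many labels it is equivalent to continuity. We also show that no learning method can dispense with uniqueness of the Bayes function: every universally risk consistent method for classification, or for the pinball, Huber or ε-insensitive loss, oscillates forever for some distribution. A second output per input removes this obstruction for classifiers and quantiles.

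**Keywords:** machine learning, universal consistency, regression, calibration, Bayes risk, quantile regression

## 1 Introduction

Many problems in non-parametric learning have the following form. A data set $D_n=((x_1,y_1),\dots,(x_n,y_n))$ is sampled i.i.d. from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$, and one wants to recover
$$T_P(x):=T\big(P(\cdot\,|\,x)\big),$$
where $T$ is a characteristic such as the mean, a quantile, the mode or the density. The usual approach is indirect. One chooses a loss $L$, constructs predictors $f_n$ whose risks $\mathcal R_{L,P}(f_n)$ converge to the Bayes risk $\mathcal R^*_{L,P}$, and then argues that the $f_n$ themselves converge.

Köhler (2023, Theorem 3.2) justified the last step for all convex, distance-based losses of growth type $p$. If $Y$ has a finite $p$-th moment and the Bayes function is unique, then risk consistency implies $L_p$-consistency. In the terminology he adopts, imitating a system then suffices for identifying it. This raises two questions.

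1. Which characteristics can be identified at all? Can any of them be learned although no risk identifies them?
2. Is uniqueness of the Bayes function really needed, or can a well-designed method always settle on one Bayes function?

Section 3 answers the first question. The learnable characteristics are exactly those identified by risk consistency for some loss, and these are exactly the continuous functions of countably many Bayes risks. The conditional distributions may range over an arbitrary Borel set, and an arbitrary moment condition may be imposed. If this set is dominated, as in classification or in regression with conditional densities, the result covers all measurable learning methods. Otherwise, necessity is proved under a mild regularity condition on the method.

Section 4 draws consequences and answers the second question. For a convex, distance-based loss, a method that always converges to some Bayes function exists only if the Bayes function is always unique. Likewise, no universally consistent classifier converges for all distributions. These obstructions do not occur in estimation without inputs. All proofs are in the appendix.

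## 2 Prerequisites

We equip the set $\mathcal M_1(\mathcal Y)$ of Borel probability measures with the weak topology, write $Qg:=\int g\,dQ$, and denote Lebesgue measure on $[0,1]$ by $\lambda$. The following is assumed throughout.

**Assumption 2.1.** $\mathcal X$ and $\mathcal Y$ are Polish spaces and $(\mathcal Z,d)$ is a separable metric space. The function $w\colon\mathcal Y\to[1,\infty)$ is measurable, and $m(Q):=Qw$. The *model* $\mathcal Q\subseteq\mathcal M_1(\mathcal Y)$ is a non-empty Borel set on which $m$ is finite. The *characteristic* $T\colon\mathcal Q\to\mathcal Z$ is measurable.

Let $\mathcal P(\mathcal X)$ be the set of all distributions $P$ on $\mathcal X\times\mathcal Y$ such that
$$P(\cdot\,|\,x)\in\mathcal Q\quad P_X\text{-a.s.}\qquad\text{and}\qquad \mathbb E\,w(Y)<\infty .$$
Thus $w\equiv1$ imposes no moment condition, and $w(y)=1+|y|^p$ imposes a finite $p$-th moment. Let $\mathcal P_u$ consist of those $P\in\mathcal P([0,1])$ with $P_X=\lambda$. The model is *dominated* if all its members have densities with respect to one $\sigma$-finite measure.

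**Definition 2.2.** A *learning method* is a sequence of measurable maps $(D_n,x)\mapsto f_n(x)\in\mathcal Z$. Let $X\sim P_X$ be independent of the data. The method is *consistent* for $P$ if $d(f_n(X),T_P(X))\to0$ in probability, and *strongly consistent* if this holds almost surely.

The method is *regular* if $\mathcal Y$ has a Polish topology with the given Borel sets for which $(y_1,\dots,y_n)\mapsto f_n(x)$ is continuous, for all $n$ and all $x_1,\dots,x_n,x$.

Regularity does not restrict the dependence on the inputs. Local averages and support vector machines with convex, distance-based losses are regular. So is every method that reads the outputs only through a finite measurable partition depending on $n$, because countably many Borel sets can be made open and closed by refining the topology (Kechris, 1995, Section 13.A).

We allow losses to take negative values, as shifted losses do.

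**Definition 2.3.** Let $\mathcal A$ be a non-empty countable set, and let $L\colon\mathcal Y\times\mathcal A\to\mathbb R$ be such that every $L(\cdot,a)$ is bounded and measurable. The *inner risk* and the *(inner) Bayes risk* are
$$\mathcal C_{L,Q}(a):=\int L(y,a)\,dQ(y),\qquad H_L(Q):=\inf_{a\in\mathcal A}\mathcal C_{L,Q}(a).$$
We call $L$ an *admissible loss* if $H_L\ge-c\,m$ on $\mathcal Q$ for some $c>0$.

For an admissible $L$, $P\in\mathcal P(\mathcal X)$ and measurable $f\colon\mathcal X\to\mathcal A$, the risk
$$\mathcal R_{L,P}(f):=\int\mathcal C_{L,P(\cdot|x)}(f(x))\,dP_X(x)$$
is well defined. Its infimum over $f$ is the finite number $\mathcal R_{L,P}^*=\int H_L(P(\cdot\,|\,x))\,dP_X(x)$.

**Example 2.4.** The shifted version $L(y,t)-L(y,0)$, $t\in\mathbb Q$, of a Lipschitz continuous distance-based loss is admissible for $w(y)=1+|y|$. If $0\le g\le cw$, then $L(y,a):=-\min\{g(y),a\}$, $a\in\mathbb N$, is admissible with $H_L(Q)=-Qg$. Hence every moment $Qg$ with $|g|\le cw$ is a difference of two Bayes risks.

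## 3 Connection between Learnability and Risk Consistency

Section 3.1 contains the characterization, and Section 3.2 transfers it to $L_p$-consistency.

### 3.1 Characterization of the learnable characteristics

Sufficient conditions are classical. Stone (1977) treated conditional means, other conditional moments and unique conditional quantiles, and Györfi and Kohler (2007) treated conditional densities. What a given loss identifies is the subject of calibration (Steinwart, 2007; Köhler, 2023). Which characteristics minimize some loss is the subject of elicitation (Steinwart et al., 2014; Agarwal and Agarwal, 2015; Frongillo and Kash, 2021). These two theories do not say what other methods can learn.

Criteria for the existence of consistent estimators and tests go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken et al. (2026) give such criteria for finite-precision tests and apply them to conditional independence. These criteria concern the topology of the set of sampling distributions, which here is a set of joint distributions. To our knowledge, the following is the first general criterion for regression in terms of $T$ and $\mathcal Q$ themselves.

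**Theorem 3.1.** *The following statements are equivalent.*

*(i) For every $\mathcal X$, some regular learning method is strongly consistent for all $P\in\mathcal P(\mathcal X)$.*

*(ii) Some regular learning method is consistent for all $P\in\mathcal P_u$.*

*(iii) There are an admissible loss $L$ and a link $\kappa\colon\mathcal A\to\mathcal Z$ such that, for every $\mathcal X$, every $P\in\mathcal P(\mathcal X)$ and all measurable $f_n\colon\mathcal X\to\mathcal A$,*
$$\mathcal R_{L,P}(f_n)\to\mathcal R^*_{L,P}\quad\Longrightarrow\quad\kappa\circ f_n\to T_P\ \text{ in probability }P_X .$$

*(iv) There are admissible losses $L_1,L_2,\dots$ such that, for all $Q,Q_1,Q_2,\ldots\in\mathcal Q$,*
$$H_{L_j}(Q_n)\to H_{L_j}(Q)\ \text{ for every }j\quad\Longrightarrow\quad T(Q_n)\to T(Q).$$

*If $\mathcal Q$ is dominated, the equivalence remains true with the word "regular" deleted.*

In particular, knowing the marginal distribution does not enlarge the class of learnable characteristics, and asking for almost sure convergence does not shrink it.

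**Example 3.2.** By Example 2.4, condition (iv) holds for continuous functions of countably many moments, and hence for all weakly continuous characteristics. This covers means, variances and unique quantiles.

For fixed $R$, the negative total variation distance $\inf_B\,(R(B)-Q(B))$ is a Bayes risk, where $B$ ranges over a countable generating algebra. Dominated models are separable in total variation, so (iv) also covers conditional densities with the $L_1$-metric.

Condition (iv) is strictly weaker than continuity in total variation. On $\mathcal Y=\mathbb N$, the characteristic $T(Q)=\inf_y2^yQ(\{y\})$ is a Bayes risk. It equals $1$ at the distribution with weights $2^{-y}$ and vanishes at all finitely supported distributions.

The main part of Theorem 3.1 is the implication from (ii) to (iv), where losses have to be produced from the mere existence of a learning method. We obtain it from a stronger statement: being able to estimate the average of $T_P$ already implies being able to learn the whole function.

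**Proposition 3.3.** *Let $\mathcal Z=[0,1]$. Assume that there are measurable $\phi_n\colon([0,1]\times\mathcal Y)^n\to[0,1]$ with*
$$\mathbb E\,\phi_n(D_n)\to\int_0^1T_P\,d\lambda\qquad\text{for all }P\in\mathcal P_u .$$
*If $\mathcal Q$ is dominated or $(\phi_n)$ is regular, then (iv) holds.*

### 3.2 Characterization of Lp-learnability

Passing to $L_p$-consistency costs only the integrability of the target.

**Corollary 3.4.** *Let $\mathcal Z=\mathbb R$ and $p\in[1,\infty)$. The following statements are equivalent.*

*(a) For all $P\in\mathcal P_u$ we have $T_P\in L_p(P_X)$, and one regular method satisfies $\|f_n-T_P\|_{L_p(P_X)}\to0$ in probability for all these $P$.*

*(b) Condition (iv) holds, and $|T|^p\le c\,m$ on $\mathcal Q$ for some $c>0$.*

*In this case there is, for every $\mathcal X$, a regular method with $\|f_n-T_P\|_{L_p(P_X)}\to0$ almost surely for all $P\in\mathcal P(\mathcal X)$. If $\mathcal Q$ is dominated, "regular" can be deleted.*

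## 4 Implications for Learning Methods

In this section, $T$ is called *learnable* if some method is consistent for all $P\in\mathcal P_u$. The negative results below hold for all measurable methods, regular or not.

### 4.1 Learnability implies robustness

A basic requirement of robust statistics is that the maximal bias under contamination vanishes with the amount of contamination (Huber and Ronchetti, 2009). In regression, this property is necessary for consistency even on uncontaminated data.

**Corollary 4.1.** *Let $T$ be learnable. Let $s_n\in[0,1]$, and assume that $Q$, $R_n$ and $Q_n:=(1-s_n)Q+s_nR_n$ belong to $\mathcal Q$. If $s_n\,m(R_n)\to0$, then $T(Q_n)\to T(Q)$.*

**Corollary 4.2.** *Let $\mathcal Y$ be finite and $\mathcal Q=\mathcal M_1(\mathcal Y)$. Then $T$ is learnable if and only if it is continuous.*

**Example 4.3.** For $\mathcal Y=\{0,1\}$ and $\eta(x):=P(Y=1\,|\,x)$, the level set $\{\eta>1/2\}$ is not learnable. By Proposition 3.3, not even its measure can be estimated consistently. The lower conditional $\tau$-quantile, $\tau\in(0,1)$, is not learnable either, already for binary outputs.

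The conditional mode is not learnable among smooth densities on $[0,3]$ with a unique maximum. To see this, apply Corollary 4.1 with $s_n=1/n$, $Q$ supported in $[0,1]$, and $R_n$ supported in $[2,3]$ with a peak higher than $n^2$. Without inputs, the mode of such a density can be estimated consistently (Parzen, 1962).

### 4.2 Non-unique Bayes functions

Sample quantiles oscillate if the quantile is not unique. Without inputs this is easily repaired, since a slightly lowered order statistic converges to the lower quantile (Feldman and Tucker, 1966). One might hope for a similar repair in regression. Corollary 4.2 does not rule it out, because a method could select a Bayes function by a global criterion, such as minimal norm, rather than by a characteristic $T$. The next two theorems exclude every selection.

A loss $L(y,t)=\psi(y-t)$ with convex $\psi\ge0$ and $\psi(0)=0$ has *growth type* $p$ if $c_1|r|^p-1\le\psi(r)\le c_2(|r|^p+1)$ for some $c_1,c_2>0$. A method is *risk consistent* for $P$ if $\mathcal R_{L,P}(f_n)\to\mathcal R_{L,P}^*$ in probability.

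**Theorem 4.4.** *Let $\mathcal X=[0,1]$ and $\mathcal Y=\mathbb R$, and let $L$ be convex, distance-based and of growth type $p\in[1,\infty)$. With $P$ ranging over all distributions with $\mathbb E|Y|^p<\infty$, the following statements are equivalent.*

*(a) Some method converges, for every $P$, in $L_p(P_X)$ in probability to some Bayes function.*

*(b) Some method is risk consistent for every $P$, and its prediction $f_n(X)$ converges in distribution for every $P$.*

*(c) There are no two non-degenerate intervals, possibly equal, on which $\psi$ is affine with slopes $\sigma_1\le0\le\sigma_2$.*

*(d) For every $P$, the Bayes function exists and is $P_X$-a.s. unique.*

*If (c) fails, there is an $h>0$ with the following property. For every method that is risk consistent for all $P$ and every $\gamma\in(0,1)$, some $P$ with $P_X=\lambda$ and at most four output values satisfies*
$$\limsup_{n\to\infty}\Pr\big(f_n(X)\ge h\big)\ge1-\gamma\quad\text{and}\quad\limsup_{n\to\infty}\Pr\big(f_n(X)\le-h\big)\ge1-\gamma .$$

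Condition (c) fails for the pinball, Huber and ε-insensitive losses. For these losses, the uniqueness assumption in the $L_p$-consistency theorem for support vector machines of Köhler (2023, Theorem 4.1) cannot be removed by changing the kernel, the regularization or the entire method.

**Theorem 4.5.** *Let $(f_n)$ be a classification rule on $[0,1]\times\{-1,1\}$ whose misclassification risk converges in probability to the Bayes risk whenever $P_X=\lambda$. For every $\gamma\in(0,1)$ there is such a $P$ with*
$$\liminf_{n\to\infty}\Pr\big(f_n(X)=1\big)\le\gamma\quad\text{and}\quad\limsup_{n\to\infty}\Pr\big(f_n(X)=1\big)\ge1-\gamma .$$

### 4.3 Two outputs per input

Suppose now that every input comes with two conditionally independent outputs. This corresponds to the model $\{Q\otimes Q:Q\in\mathcal Q\}$ on $\mathcal Y^2$. Losses with several observations are known to elicit more characteristics (Casalaina-Martin et al., 2017), and Theorem 3.1 turns this into a statement about learnability.

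We say that $T$ is of *Baire class one* if preimages of open sets are countable unions of relatively closed subsets of $\mathcal Q$. This includes semicontinuous characteristics, such as lower quantiles and the indicator of $\{\eta>1/2\}$.

**Theorem 4.6.** *Let $w\equiv1$ and let $T$ be of Baire class one. Then, for every $\mathcal X$, some method using two outputs per input is strongly consistent for all $P\in\mathcal P(\mathcal X)$. Conversely, if $\mathcal Y$ is finite and $T$ is learnable with some fixed number of outputs per input, then $T$ is of Baire class one.*

For finite $\mathcal Y$ and the full model, one label per input therefore yields exactly the continuous characteristics. Two labels yield exactly those of Baire class one, and further labels add nothing.

## 5 Discussion

We have shown that inferring convergence of predictors from convergence of risks is a complete approach to universal consistency. Whatever can be learned is identified by some risk, and the obstructions, such as ties between Bayes functions or sensitivity to contamination, affect all methods alike.

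Two questions remain open. First, for undominated models we do not know whether a non-regular method can learn a characteristic that violates (iv). Such a characteristic would still have to satisfy (iv) on every dominated Borel submodel. Second, the loss in (iii) has an abstract countable action set. It would be useful to know when it can be replaced by a convex loss on a finite-dimensional space.

## A Proofs

### A.1 Proofs for Section 3: sufficiency

Under (iv), write $H_j:=H_{L_j}$ and $\mathbf H:=(H_j)_{j\in\mathbb N}$. Let $V$ be the countable set of rational sequences with finitely many non-zero terms.

**Lemma A.1.** *Under (iv), there is a map $\Gamma\colon V\to\mathcal Z$ such that $\Gamma(v_n)\to T(Q)$ whenever $Q\in\mathcal Q$ and $v_n\to\mathbf H(Q)$ coordinatewise.*

*Proof.* Let $\sigma$ metrize $\mathbb R^{\mathbb N}$ and enumerate $V=\{v^1,v^2,\dots\}$. Choose $Q^i\in\mathcal Q$ with
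$$\sigma(v^i,\mathbf H(Q^i))\le\sigma(v^i,\mathbf H(\mathcal Q))+1/i,$$
and with $\mathbf H(Q^i)=v^i$ whenever this is possible. Put $\Gamma(v^i):=T(Q^i)$.

Let $v^{i_n}\to\mathbf H(Q)$. Every subsequence has a further subsequence along which $i_n$ is constant or tends to infinity. In both cases $\mathbf H(Q^{i_n})\to\mathbf H(Q)$ along it. So this convergence holds for the whole sequence, and (iv) applies. ∎

*Proof of Theorem 3.1, (iv)⇒(iii).* We let an action include a guess of each Bayes risk and score that guess by a tangent of a concave function, as in Frongillo and Kash (2021).

Fix an action $a_j^0$ of each $L_j$. After multiplying $L_j$ by a positive constant, we have $|L_j(\cdot,a_j^0)|\le1$ and $-m\le H_j\le1$. The function $G(u):=2u-\sqrt{1+u^2}$ is strictly concave, with $G(0)=-1$ and $1<G'<3$. Let $\mathcal A$ consist of all sequences $\alpha=(a_j,v_j)_j$, with $a_j$ an action of $L_j$ and $v_j\in\mathbb Q$, such that $(a_j,v_j)=(a_j^0,0)$ for all but finitely many $j$. Define
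$$L(y,\alpha):=\sum_j2^{-j}\Big(G(v_j)+G'(v_j)\big(L_j(y,a_j)-v_j\big)\Big),\qquad\kappa(\alpha):=\Gamma\big((v_j)_j\big).$$
Each $L(\cdot,\alpha)$ is bounded. With $u_j:=\mathcal C_{L_j,Q}(a_j)$ and $B(u,v):=G(v)+G'(v)(u-v)-G(u)\ge0$, we have
$$\mathcal C_{L,Q}(\alpha)=\sum_j2^{-j}\big(G(u_j)+B(u_j,v_j)\big).$$
Optimizing more and more coordinates gives $H_L=\sum_j2^{-j}G(H_j)\ge-4m$, so $L$ is admissible.

Let $\mathcal C_{L,Q}(\alpha_n)\to H_L(Q)$. Then $u_{j,n}\to H_j(Q)$ and $B(u_{j,n},v_{j,n})\to0$ for each $j$. If $|v-u|\ge\varepsilon$, then $B(u,v)\ge\min\{B(u,u-\varepsilon),B(u,u+\varepsilon)\}$, and this bound is positive and continuous in $u$. Hence $v_{j,n}\to H_j(Q)$. By Lemma A.1, we have shown for all $Q\in\mathcal Q$ that
$$\mathcal C_{L,Q}(\alpha_n)\to H_L(Q)\quad\Longrightarrow\quad\kappa(\alpha_n)\to T(Q).\tag{1}$$
If $\mathcal R_{L,P}(f_n)\to\mathcal R_{L,P}^*$, the non-negative excess inner risks converge to $0$ in $L_1(P_X)$. Every subsequence thus has a further subsequence along which they converge almost surely, and (1) yields (iii). ∎

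*Proof of Theorem 3.1, (iii)⇒(iv).* A one-point input space shows that (1) holds. For $U$ in a countable base of $\mathcal Z$, define the admissible loss $L_U(y,a):=L(y,a)+\mathbf 1_U(\kappa(a))$. Applying (1) to minimizing sequences of $L_U$ and of $L$ gives
$$T(Q)\in U\quad\Longrightarrow\quad H_{L_U}(Q)>H_L(Q)\quad\Longrightarrow\quad T(Q)\in\overline U.$$
Assume that $H_L$ and all $H_{L_U}$ converge along $(Q_n)$ to their values at $Q$. Then $T(Q)\in U$ implies $T(Q_n)\in\overline U$ for large $n$. Hence $T(Q_n)\to T(Q)$. ∎

*Proof of Theorem 3.1, (iv)⇒(i).* We may take all action sets to be $\mathbb N$. Let $\Pi_k$ be the partition of $\mathcal X$ generated by the first $k$ sets of a countable base. It has at most $2^k$ cells, and the $\sigma$-algebras $\mathcal F_k:=\sigma(\Pi_k)$ increase and generate the Borel sets. Put $L_j^k:=\lfloor kL_j\rfloor/k$, and let $b_k\ge1$ bound $|L_j^k(\cdot,a)|$ for $j,a\le k$. Choose $k=k_n\to\infty$ so slowly that $4^{k+1}kb_k\le n^{1/3}$ for large $n$.

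For $x\in C\in\Pi_k$ and $j\le k$, define
$$\hat H_{j,n}(x):=\min_{a\le k}\frac{\sum_i\mathbf 1_C(x_i)L_j^k(y_i,a)}{\sum_i\mathbf 1_C(x_i)},$$
with $0/0:=0$. Put $\hat H_{j,n}:=0$ for $j>k$ and $f_n(x):=\Gamma((\hat H_{j,n}(x))_j)$. This method reads the outputs through a finite partition, so it is regular.

Fix $P\in\mathcal P(\mathcal X)$. Divide the numerators and denominators above by $n$. By Hoeffding's inequality, they all lie within $b_kn^{-1/3}$ and $n^{-1/3}$, respectively, of their expectations, except with probability at most $2^{k+1}(k^2+1)\exp(-n^{1/3}/2)$. This is summable in $n$. On cells with $P_X(C)\ge4^{-k}$, each ratio then has error at most $4^{k+1}b_kn^{-1/3}\le1/k$. Including the rounding error, almost surely for all large $n$ and all $j\le k$,
$$|\hat H_{j,n}-h_{j,k}|\le 2/k\ \text{ on these cells},\qquad h_{j,k}:=\min_{a\le k}\mathbb E[L_j(Y,a)\,|\,\mathcal F_k].\tag{2}$$
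The other cells have total mass at most $2^{-k}$. So $P_X$-almost every $x$ lies in such a cell for only finitely many $k$.

Martingale convergence for each fixed $a$ gives $\limsup_kh_{j,k}(x)\le H_j(P(\cdot\,|\,x))$ almost surely. On the other hand, $H_j(P(\cdot\,|\,X))$ is integrable by admissibility, and therefore
$$h_{j,k}\ge\mathbb E\big[H_j(P(\cdot\,|\,X))\,\big|\,\mathcal F_k\big]\to H_j(P(\cdot\,|\,X))\qquad\text{a.s.}$$
Thus, almost surely, $\hat H_{j,n}(x)\to H_j(P(\cdot\,|\,x))$ for all $j$ and $P_X$-almost all $x$. Lemma A.1 yields strong consistency. ∎

### A.2 Proofs for Section 3: necessity and Lp-consistency

The argument combines three familiar devices: separation of convex hulls (Kraft, 1955), Baire category (Dembo and Peres, 1994; Boeken et al., 2026), and hiding a mixture in the fine structure of the input (Devroye, 1982; Shah and Peters, 2020; Barber, 2020).

We treat two settings at once.

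- **Dominated setting.** Let $\mu$ dominate $\mathcal Q$. Let $\mathcal M$ be the set of probability measures with a $\mu$-density, with the total variation topology. Let $\mathcal G$ be the set of bounded measurable functions on $\mathcal Y$.
- **Regular setting.** Give $\mathcal Y$ the topology from Definition 2.2. Let $\mathcal M=\mathcal M_1(\mathcal Y)$ with the corresponding weak topology, which has the original Borel sets (Kechris, 1995, Theorem 17.24). Let $\mathcal G$ be the set of bounded continuous functions.

In both settings $\mathcal M$ is Polish and $\mathcal Q$ is a Borel subset. By the Hahn–Banach theorem, any point of $\mathcal M$ outside the closure of a convex subset is strictly separated from that subset by some $g\in\mathcal G$.

A *statistic* is a measurable map $\phi\colon([0,1]\times\mathcal Y)^n\to[0,1]$, which in the regular setting is required to be continuous in the outputs. For measurable $q\colon[0,1]\to\mathcal M$, put
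$$\Lambda_\phi(q):=\int_{[0,1]^n}\int_{\mathcal Y^n}\phi\ d\big(q(x_1)\otimes\dots\otimes q(x_n)\big)\,dx_1\cdots dx_n .$$
Finite products preserve both weak and total variation convergence. Passing to almost everywhere convergent subsequences and using dominated convergence, we obtain
$$q_l\to q\text{ in measure}\quad\Longrightarrow\quad\Lambda_\phi(q_l)\to\Lambda_\phi(q).\tag{3}$$

For non-empty $A\subseteq\mathcal Q$ and $\delta\in(0,1]$, let $K(A,\delta)$ be the set of finite convex combinations $\sum_is_iR_i$ with $R_i\in\mathcal Q$ and
$$\sum_{i:\,R_i\notin A}s_i\,m(R_i)\le\delta .$$
This set is convex and contains $A$. Its closure in $\mathcal M$ is denoted by $\overline K(A,\delta)$.

**Lemma A.2.** *For every non-empty $A\subseteq\mathcal Q$ there is an admissible loss whose Bayes risk $H_A$ vanishes on $A$ and satisfies*
$$\{Q\in\mathcal Q:H_A(Q)>-\delta\}\subseteq\overline K(A,\delta)\qquad\text{for all }\delta\in(0,1].$$

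*Proof.* Let $\mathcal G_A$ be the set of $g\in\mathcal G$ with $Rg\ge0$ for all $R\in A$ and $Rg\ge-m(R)$ for all $R\in\mathcal Q$. Put $H_A(Q):=\inf_{g\in\mathcal G_A}Qg$. Since $0\in\mathcal G_A$, we have $-m\le H_A\le0$ on $\mathcal Q$ and $H_A=0$ on $A$.

For each rational $t$, the open cover of $\{H_A<t\}$ by the sets $\{Q:Qg<t\}$, $g\in\mathcal G_A$, has a countable subcover. So one countable subset of $\mathcal G_A$ gives the same infimum for all $Q$. With this subset as action set, $L(y,g):=g(y)$ is admissible and has Bayes risk $H_A$.

Let $Q\in\mathcal Q\setminus\overline K(A,\delta)$. After adding a constant to a separating function, we have a $g\in\mathcal G$ with $Qg<0\le Rg$ for all $R\in K(A,\delta)$. Put $\beta:=\inf_{R'\in A}R'g\ge0$. For $R\in\mathcal Q$ and $s:=\delta/m(R)$, all mixtures $(1-s)R'+sR$ with $R'\in A$ lie in $K(A,\delta)$. Hence $(1-s)\beta+s\,Rg\ge0$, that is,
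$$Rg-\beta\ge-\beta\,m(R)/\delta .$$
Since $\beta-Qg>\beta$, the function $g':=\delta(g-\beta)/(\beta-Qg)$ belongs to $\mathcal G_A$. Thus $H_A(Q)\le Qg'=-\delta$. ∎

We next construct a complete space of regression problems. The set $\mathcal Q$ has a Polish topology which is finer than the one inherited from $\mathcal M$, has the same Borel sets, and makes $m$ continuous (Kechris, 1995, Theorems 13.1 and 13.11). Let $F\subseteq\mathcal Q$ be non-empty and closed in this topology. Declaring $F$ to be open as well preserves these properties (ibid., Lemma 13.2) and does not change the relative topology of $F$.

Choose a compatible complete metric $\rho_0\le1$ for the resulting topology. Then
$$\rho(Q,R):=\rho_0(Q,R)+|m(Q)-m(R)|$$
is also compatible and complete. Let $S$ be the space of measurable maps $e\colon[0,1]\to\mathcal Q$ with $\int m(e)\,d\lambda<\infty$, modulo null sets, with the metric
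$$D(e,e'):=\int\rho(e,e')\,d\lambda .$$
Each $e\in S$ is the conditional distribution of some $P\in\mathcal P_u$. The usual proofs for $L_1$ show that $S$ is complete and that the *simple* maps, those with finitely many values, are dense. Every $\Lambda_\phi$ is continuous on $S$ by (3). So is $\nu(e):=\lambda(e\in F)$, because $F$ is open and closed.

For $Q\in F$, put $F_{Q,\delta}:=\{R\in F:\rho(Q,R)<\delta\}$. Given a simple $e\in S$ and $\delta\in(0,1]$, we call a simple $r\in S$ a *$\delta$-perturbation* of $e$ if
$$r(x)=e(x)\ \text{ when }e(x)\notin F,\qquad r(x)\in\overline K(F_{e(x),\delta},\delta)\ \text{ when }e(x)\in F .$$
A perturbation need not be close to $e$ in $S$. The next lemma shows that no statistic can tell it apart from maps that are.

**Lemma A.3.** *Let $r$ be a $\delta$-perturbation of $e$, let $\phi$ be a statistic, and let $\xi>0$. Then there is an $e'\in S$ with*
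$$D(e,e')\le5\delta\int m(e)\,d\lambda\qquad\text{and}\qquad|\Lambda_\phi(e')-\Lambda_\phi(r)|<\xi .$$

*Proof.* Partition $[0,1]$ into finitely many measurable sets $I$ on which $e$ and $r$ are constant. If $e\equiv Q\in F$ on $I$, replace the value of $r$ there by a nearby mixture $\sum_is_iR_i\in K(F_{Q,\delta},\delta)$. On the other sets, keep the value and regard it as a mixture with one term. By (3), the resulting map $q\colon[0,1]\to\mathcal M$ can be chosen with $|\Lambda_\phi(q)-\Lambda_\phi(r)|<\xi/2$. As $m\ge1$, each of the mixtures replacing a value of $r$ satisfies
$$\sum_is_i\,\rho(Q,R_i)\le\delta+\sum_{i:\,R_i\notin F_{Q,\delta}}s_i\big(1+m(R_i)+m(Q)\big)\le4\delta\,m(Q).\tag{4}$$

For each $I$, split $[0,1)$ into intervals $J_i$ of lengths $s_i$. Define $e_N(x):=R_i$ if $x\in I$ and the fractional part of $Nx$ lies in $J_i$. Then $e_N\in S$. As $N\to\infty$, the indicator $u_{I,i,N}$ of this set of $x$ converges weak\* in $L_\infty([0,1])$ to $s_i\mathbf 1_I$. Hence (4) gives $\limsup_ND(e,e_N)\le4\delta\int m(e)\,d\lambda$.

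The products $\prod_{l=1}^nu_{I_l,i_l,N}(x_l)$ converge weak\* in $L_\infty([0,1]^n)$ to the products of the limits, since they are uniformly bounded and product functions span a dense subspace of $L_1([0,1]^n)$. Now $\Lambda_\phi(e_N)$ is a finite sum of integrals of these products against the bounded functions $\int\phi\,d(R_{i_1}\otimes\dots\otimes R_{i_n})$, which do not depend on $N$. Therefore $\Lambda_\phi(e_N)\to\Lambda_\phi(q)$, and $e':=e_N$ works for large $N$. ∎

*Proof of Proposition 3.3.* Fix $\varepsilon>0$. Call a non-empty $A\subseteq\mathcal Q$ *good* if, for some $\delta\in(0,1]$, any two values of $T$ on $\mathcal Q\cap\overline K(A,\delta)$ differ by at most $\varepsilon$. We claim that countably many good sets cover $\mathcal Q$.

Give $\mathcal Q$ the Polish topology described above, before the choice of $F$. Let $W$ be the union of all open sets that can be covered by countably many good sets. By second countability, $W$ can itself be so covered. Assume that $F:=\mathcal Q\setminus W$ is non-empty. If an open set $U$ meets $F$, then $F\cap U$ is not good, since otherwise $U\subseteq W\cup(F\cap U)$ would force $U\subseteq W$.

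Construct $\rho$ and $S$ for this $F$. No set $F_{Q,\delta}$ is good. So for all $Q\in F$ and $\delta\in(0,1]$ there are
$$R^\pm_{Q,\delta}\in\mathcal Q\cap\overline K(F_{Q,\delta},\delta)\quad\text{with}\quad T(R^+_{Q,\delta})-T(R^-_{Q,\delta})>\varepsilon .\tag{5}$$

The continuous functions $\Lambda_n:=\Lambda_{\phi_n}$ converge pointwise on $S$ to $\Lambda(e):=\int T(e)\,d\lambda$. Hence the closed sets
$$\{e\in S:|\Lambda_n(e)-\Lambda_N(e)|\le\varepsilon/8\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
cover $S$. By Baire's theorem, one of them has an interior point in the non-empty open set $\{\nu>1/2\}$. Using the continuity of $\Lambda_N$, we find a non-empty open set $O\subseteq\{\nu>1/2\}$ and a number $c$ with
$$|\Lambda_n-c|\le\varepsilon/4\quad\text{on }O\text{ for all }n\ge N .\tag{6}$$

Choose a simple $e\in O$, and then $\delta$ so small that the closed ball of radius $5\delta\int m(e)\,d\lambda$ around $e$ lies in $O$. Let $r$ be any $\delta$-perturbation of $e$. Lemma A.3 and (6), applied for each $n\ge N$ separately, give $|\Lambda_n(r)-c|\le\varepsilon/4$. Since $r\in S$, letting $n\to\infty$ yields $|\Lambda(r)-c|\le\varepsilon/4$.

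Now let $r^\pm$ arise from $e$ by replacing every value $Q\in F$ by $R^\pm_{Q,\delta}$. Both are $\delta$-perturbations, so $\Lambda(r^+)-\Lambda(r^-)\le\varepsilon/2$. However, (5) gives
$$\Lambda(r^+)-\Lambda(r^-)\ge\varepsilon\,\nu(e)>\varepsilon/2 .$$
This contradiction proves the claim.

Take such a cover for each $\varepsilon=1/l$, $l\in\mathbb N$, and take the losses from Lemma A.2 for all sets $A$ in these covers. Assume that $H_A(Q_n)\to H_A(Q)$ for all of them. Given $l$, choose $A\ni Q$ in the $l$-th cover, with its $\delta$. Since $H_A(Q)=0$, both $Q$ and, for large $n$, $Q_n$ lie in $\overline K(A,\delta)$. Hence $|T(Q_n)-T(Q)|\le1/l$ for large $n$, which proves (iv). ∎

*End of the proof of Theorem 3.1.* Clearly (i) implies (ii), with or without regularity. Let $(f_n)$ be consistent on $\mathcal P_u$, and assume that it is regular or that $\mathcal Q$ is dominated. For $z$ in a countable dense subset of $\mathcal Z$, apply Proposition 3.3 to
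$$T_z:=\min\{1,d(T,z)\},\qquad\phi_n:=\int_0^1\min\{1,d(f_n(x),z)\}\,dx .$$
Here $(\phi_n)$ inherits regularity by dominated convergence. Convergence of $T_z(Q_n)$ to $T_z(Q)$ for all these $z$ implies $T(Q_n)\to T(Q)$. So the union of the resulting families of losses satisfies (iv). ∎

*Proof of Corollary 3.4.* Assume (a). The method is consistent, so (iv) holds. If the growth bound fails, choose $Q_i\in\mathcal Q$ with $|T(Q_i)|^p\ge2^im(Q_i)$. Use $Q_i$ as the conditional distribution on disjoint sets of measure $2^{-i}/m(Q_i)$, and $Q_1$ on the rest. This gives a $P\in\mathcal P_u$ with $T_P\notin L_p(P_X)$, a contradiction.

Assume (b), and use the method from the proof of (iv)⇒(i). We may add $L_1(y,a):=-\min\{w(y),a\}$ to the losses, so that $H_1=-m$. Put $\hat m_n:=-\hat H_{1,n}\in[0,k]$ and $m_P(x):=m(P(\cdot\,|\,x))$. Almost surely, $\hat m_n\to m_P$ holds $P_X$-a.e., and (2) gives, for large $n$,
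$$\int\hat m_n\,dP_X\le\int m_P\,dP_X+2/k+k2^{-k}.$$
Let $\tilde f_n$ be $f_n$ clipped at $\pm(c\hat m_n)^{1/p}$. This method is regular, and it still converges almost everywhere to $T_P$ because $|T_P|^p\le c\,m_P$. Fatou's lemma for the non-negative functions $2^pc(\hat m_n+m_P)-|\tilde f_n-T_P|^p$ now yields $\|\tilde f_n-T_P\|_{L_p(P_X)}\to0$. ∎

### A.3 Proofs for Section 4.1

*Proof of Corollary 4.1.* The countable model consisting of $Q$ and all $Q_n$ and $R_n$ is dominated, and $T$ is learnable on it. So (iv) holds on this model. For a loss that is admissible there, we have for every action $a$
$$(1-s_n)H_L(Q)-c\,s_nm(R_n)\le H_L(Q_n)\le(1-s_n)\mathcal C_{L,Q}(a)+s_n\|L(\cdot,a)\|_\infty .$$
Since $s_n\le s_nm(R_n)\to0$, it follows that $H_L(Q_n)\to H_L(Q)$. Now apply (iv). ∎

*Proof of Corollary 4.2.* Each $Q\mapsto Q(\{y\})$ is the Bayes risk of a loss with one action, so continuity implies (iv). Conversely, let $Q_n\to Q$ and put
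$$s_n:=1-\min_{y:\,Q(\{y\})>0}Q_n(\{y\})/Q(\{y\}).$$
Then $s_n\in[0,1]$, $s_n\to0$ and $Q_n=(1-s_n)Q+s_nR_n$ for some $R_n\in\mathcal M_1(\mathcal Y)$. As $m$ is bounded, Corollary 4.1 applies. ∎

### A.4 Proofs for Section 4.2

**Lemma A.4.** *Let $\mathcal Y$ be finite and $L\colon\mathcal Y\times\mathbb R\to[0,\infty)$ be measurable. Let $Q_0,R_+,R_-\in\mathcal M_1(\mathcal Y)$, and let $B_+,B_-\subseteq\mathbb R$ be Borel sets. Assume that, for both signs and all $s\in(0,1)$, the mixture $Q=(1-s)Q_0+sR_\pm$ satisfies*
$$\inf_{t\notin B_\pm}\mathcal C_{L,Q}(t)>\inf_{t\in\mathbb R}\mathcal C_{L,Q}(t).\tag{7}$$
*Let $(f_n)$ be risk consistent whenever $P_X=\lambda$, and let $\gamma\in(0,1)$. Then some such $P$ satisfies $\limsup_n\Pr(f_n(X)\in B_\pm)\ge1-\gamma$ for both signs.*

*Proof.* Construct $S$ in the dominated setting with $\mathcal Q=\mathcal M_1(\mathcal Y)$, $w\equiv1$ and $F=\{Q_0\}$. Let $\Lambda_n^\pm$ belong to the statistics $\lambda(f_n\in B_\pm)$, and put $S_0:=\{\nu>1-\gamma\}$. The sets
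$$O_N^\pm:=\{e\in S_0:\Lambda_n^\pm(e)>1-\gamma\text{ for some }n\ge N\}$$
are open. We show that they are dense in $S_0$.

Let $e\in S_0$ be simple and $\delta\in(0,1)$. Replacing the value $Q_0$ by $(1-\delta)Q_0+\delta R_\pm$ gives a $\delta$-perturbation $r$. By (7), the excess risk of $f_n$ under $r$ is at least a fixed positive multiple of $\lambda(e=Q_0,\ f_n\notin B_\pm)$. Risk consistency therefore gives
$$\liminf_n\Lambda^\pm_n(r)\ge\nu(e)>1-\gamma .$$
Choose $n\ge N$ with $\Lambda_n^\pm(r)>1-\gamma$. Lemma A.3 yields an $e'$ with $D(e,e')\le5\delta$ and $\Lambda_n^\pm(e')>1-\gamma$. For small $\delta$ we also have $e'\in S_0$, which proves density.

By Baire's theorem, some $e$ belongs to all $O_N^+$ and all $O_N^-$. The corresponding $P$ has the required property. ∎

*Proof of Theorem 4.4.* We use two results of Köhler (2023) for losses as in the theorem and $\mathbb E|Y|^p<\infty$. His Theorem 3.4 states that the risk is continuous on $L_p(P_X)$. His Theorem 4.1, applied to the Gaussian kernel, states that support vector machines with suitable regularization parameters, chosen independently of $P$, are $L_p$-consistent whenever the Bayes function exists and is a.s. unique. The second result gives (d)⇒(a). Bayes functions lie in $L_p(P_X)$ by the lower growth bound, so the first gives (a)⇒(b).

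(c)⇒(d). If $Q$ has a finite $p$-th moment, then $\mathcal C_{L,Q}$ is finite, convex and coercive, and so has a minimizer. Suppose that $t_1<t_2$ are both minimizers. The convexity inequality for $\psi(y-\cdot)$ at their midpoint is then an equality for $Q$-almost all $y$. For these $y$, the function $\psi$ is affine on $[y-t_2,y-t_1]$. The slopes have $Q$-mean zero because $\mathcal C_{L,Q}(t_1)=\mathcal C_{L,Q}(t_2)$. So some slope is $\le0$ and some slope is $\ge0$, which contradicts (c).

Hence $\mathcal C_{L,P(\cdot|x)}$ has a unique minimizer for almost all $x$. It is measurable in $x$, being the limit of the first rational $1/l$-minimizer in a fixed enumeration. As the Bayes risk is finite, (d) follows.

Now assume that (c) fails. We prove the final assertion, which for $\gamma<1/2$ also excludes (b). There are $h>0$ and $y_1,y_2$ such that $\psi$ is affine on $[y_i-2h,y_i+2h]$ with slope $\sigma_i$. Choose $\theta\in[0,1]$ with $\theta\sigma_1+(1-\theta)\sigma_2=0$, and put $Q_0:=\theta\delta_{y_1}+(1-\theta)\delta_{y_2}$. The convex function $\mathcal C_{L,Q_0}$ is constant on $[-2h,2h]$, and hence minimal there.

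Choose $u>0$ with $\psi(u)>0$ and $\psi(-u)>0$. Then $\psi$ is strictly increasing on $[u,\infty)$ and strictly decreasing on $(-\infty,-u]$. Put
$$R_\pm:=\delta_{\pm(u+2h)},\qquad B_+:=[h,\infty),\qquad B_-:=(-\infty,-h].$$
For $Q=(1-s)Q_0+sR_+$ and $t<h$,
$$\mathcal C_{L,Q}(t)-\mathcal C_{L,Q}(2h)\ge s\big(\psi(u+h)-\psi(u)\big)>0 .$$
For the other sign, comparison with $-2h$ gives the gap $s(\psi(-u-h)-\psi(-u))>0$. So (7) holds, and Lemma A.4 applies on $\{y_1,y_2,u+2h,-u-2h\}$. ∎

*Proof of Theorem 4.5.* Apply Lemma A.4 with $L(y,t)=\mathbf 1\{y\ne t\}$, $Q_0$ uniform on $\{-1,1\}$, $R_\pm=\delta_{\pm1}$ and $B_\pm=\{\pm1\}$. The gap in (7) equals $s$. ∎

### A.5 Proofs for Section 4.3

*Proof of Theorem 4.6.* Choose continuous $h_i\colon\mathcal Y\to[-1,1]$ whose integrals determine weak convergence. Then
$$\Delta(Q,R):=\Big(\sum_i2^{-i}(Qh_i-Rh_i)^2\Big)^{1/2}$$
metrizes $\mathcal M_1(\mathcal Y)$. The bounded function
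$$g_R(y,y'):=\sum_i2^{-i}\big(h_i(y)-Rh_i\big)\big(h_i(y')-Rh_i\big)$$
satisfies $(Q\otimes Q)g_R=\Delta(Q,R)^2$. The model $\{Q\otimes Q:Q\in\mathcal Q\}$ is Borel, because $Q\mapsto Q\otimes Q$ is a closed embedding.

Let $A\subseteq\mathcal Q$ be non-empty and relatively closed. Consider the loss on $\mathcal Y^2$ whose actions are the constant function $1$ and the functions $g_R/\Delta(R,A)^2$, with $R$ in a countable dense subset of $\mathcal Q\setminus A$. Its inner risks are non-negative on the model, so it is admissible. For $Q\in A$, they are all at least $1$. For $Q\notin A$, they tend to $0$ as $R\to Q$. Hence its Bayes risk at $Q\otimes Q$ is $\mathbf 1_A(Q)$.

For each $U$ in a countable base of $\mathcal Z$, write $T^{-1}(U)$ as a countable union of such sets $A$. If $\mathbf 1_A(Q_n)\to\mathbf 1_A(Q)$ for all these sets, then $T(Q)\in U$ implies $T(Q_n)\in U$ for large $n$. So (iv) holds for $Q\otimes Q\mapsto T(Q)$, and Theorem 3.1 gives the first assertion.

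For the converse, let the conditional distribution be a constant $Q$, and let $z\in\mathcal Z$. As $\mathcal Y$ is finite, $\mathbb E\min\{1,d(f_n(X),z)\}$ is a polynomial in $Q$. It converges pointwise to $\min\{1,d(T(Q),z)\}$, which is therefore of Baire class one. Thus the preimage under $T$ of every open ball of radius less than $1$ is a countable union of closed sets. By separability, the same holds for every open set. ∎
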